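# The Price of Seeing Only Total Quality-of-Experience in Budgeted Resource Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scheduling model of Li, Guo, Li, Wang and Jia, a meta computer serves $M$ users per round and earns a concave utility of their total Quality-of-Experience (QoE). Their algorithm reads the ratings only through this total. We determine how far such algorithms can be improved as the budget $B$ grows. Shift the ratings to $[0,1]$, and consider an inferior meta computer whose mean $\mu$ and break-even level $q$ are bounded away from $0$ and $1$. The optimal number of rounds spent on it is $(1+o(1))\log B/K$, and we prove that
$$M\,\mathrm{kl}(\mu,q)-O(1)\le K\le M\,\mathrm{kl}(\mu,q)+\tfrac12\log M+O(1)$$
for every rating distribution. Up to the logarithmic term, a noiseless meta computer is thus as hard to discard as a Bernoulli one. For log-concave ratings we find $K$ up to an additive constant, uniformly in $M$, the gap and the variance. Finally, for fixed $\mu\in(0,1)$ and $M\to\infty$, the worst-case factor by which individual ratings reduce the optimal coefficient of $\log B$ is $(1+o(1))\sqrt{2\mu M/((1-\mu)\log M)}$. The results hold for a class of smooth concave utilities that includes the logarithmic and linear ones.

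## I. Introduction

A computing service learns about its resources from its users. Li et al. [1] study a meta computing system (MCS) that repeatedly rents one of $N$ meta computers (MCs) out of a budget $B$. Each round produces $M$ independent QoE ratings, and the utility is the logarithm of their total. They bound the number of rounds on an MC with gap $d$ by a quantity of order $\log B/(Md^2)$.

For a stable MC this looks wasteful. If the ratings have variance $\sigma^2$, variance-adaptive methods replace $1/d^2$ by $(\sigma^2+d)/d^2$ [2], [3]. Those methods read individual ratings, whereas the algorithm of [1] uses only the total of each round, as must any system whose feedback is aggregated before it arrives. Still, the totals reveal the variance, so one might expect a better algorithm to recover the same saving. We show that at most a logarithm of the saving survives.

There are three obstacles. First, a lower bound needs an alternative MC whose totals resemble the true ones, and its totals must again be sums of $M$ i.i.d. ratings. The usual two-point alternative has integer totals and is in general exposed after one round. Second, a matching guarantee must handle all alternatives, whatever their variance. Third, concavity perturbs the value of an MC by up to order $1/M$, which may exceed the gap.

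Let $K_{\rm tot}$ and $K_{\rm ind}$ be the information per round under total and individual feedback. The optimal number of rounds on an inferior MC is asymptotically $\log B/K$ in each case (Theorem 1). Our contributions are the following. The first two assume that $\mu$ and $q$ stay away from $0$ and $1$.

- For every rating distribution we construct an alternative showing $K_{\rm tot}\le M\,\mathrm{kl}(\mu,q)+\frac12\log M+O(1)$. Hence totals cannot improve the order $\log B/(Md^2)$ on any such instance with $Md^2\ge\log M$.
- For log-concave ratings, including the truncated Gaussians simulated in [1], we determine $K_{\rm tot}$ up to an additive constant. In particular, $K_{\rm tot}\asymp Md^2+\log(1+K_{\rm ind})$.
- Over all distributions with a fixed mean $\mu\in(0,1)$ and all gaps, we find the largest value of $K_{\rm ind}/K_{\rm tot}$ as $M\to\infty$, with its leading constant.

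**Organization.** Section II reviews earlier work and Section III sets up the problem. Section IV gives an algorithm, and Section V contains the analysis. Section VI works through examples and Section VII concludes. One proof is completed in the Appendix.

## II. Related Work

**MAB with Budget Constraints.** Tran-Thanh et al. [4] obtain logarithmic regret for multi-armed bandits (MAB) with known costs. Cayci et al. [5] allow general cost and reward distributions. Luedtke et al. [6] find optimal leading constants under a per-round budget. Li et al. [1] introduce the concave utility of a multi-user total and give no lower bound.

**Instance-Optimal Regret.** Lai and Robbins [7] and Burnetas and Katehakis [8] express the optimal coefficient of the logarithm through an infimum of divergences. Honda and Takemura [3] evaluate and attain it for bounded rewards. Garivier and Cappé [9] show that the empirical mean achieves the Bernoulli rate $\mathrm{kl}(\mu,q)$ for all bounded rewards, which is in general suboptimal. A logarithmic rate appears for Gaussian rewards of unknown variance [8], [10]. Ram and Ramdas [11] attain the divergence infimum in sequential testing of any weakly compact class.

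**Aggregated Feedback.** Pike-Burke et al. [12] study sums of delayed rewards and find that aggregation leaves the leading worst-case rate essentially unchanged. Hsieh et al. [13] give lower bounds when only the sum of many outcome variables is visible, in a model where each action affects few of them. Jain et al. [14] compare two treatments from pooled Bernoulli counts.

**Discussion.** Theorem 1 adapts known methods, namely the change of measure in [8], [15] and a compactness argument in the spirit of [11]. These methods reduce the problem to an infimum over $M$-fold convolutions but do not evaluate it. To our knowledge, its evaluation in Theorems 2–4 and the construction in Lemma 5 are new. The Appendix combines exponential tilting with a normal approximation, a classical device for sharpening Hoeffding's inequality [16]; see Talagrand [17].

## III. System Model & Problem Formulation

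### A. Resource Scheduling Model

There are $M\ge2$ users. The ratings of [1] lie in $[1,2]$, and we subtract $1$ from them. Selecting MC $i$ costs a known amount $Mc_i>0$. It generates i.i.d. ratings $X_1,\dots,X_M$ from an unknown, arbitrary law $P_i$ on $[0,1]$, independently of the past.

With $S=\sum_jX_j$, the utility of the round is $a+h(S/M)$. Here $a>0$ and $h\in C^2[0,1]$ are known, and
$$h(0)=0,\qquad \tfrac12\le h'\le1,\qquad -1\le h''\le0 .$$
The utility of [1] has $a=\log M$ and $h(x)=\log(1+x)$. Linear utility has $h(x)=x$.

A policy knows $B$ and selects affordable MCs until none remains. Under feedback $F=\mathrm{ind}$ it observes all ratings. Under $F=\mathrm{tot}$ it observes only $S$. If the ratings have law $Q$, the observation has law $Q^F$, which is $Q^{\otimes M}$ or $Q^{*M}$ respectively. The model of [1] permits individual feedback, but its algorithm uses only total feedback.

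### B. Problem Formulation

Define the certainty equivalent $v(Q)$ by $h(v(Q))=\mathbb E_Qh(S/M)$. Put
$$\theta(Q)=a+h(v(Q)),\qquad \rho=\max_i\theta(P_i)/c_i,\qquad \Delta_i=\rho c_i-\theta(P_i).$$
The regret $Reg_B$ is $\rho B/M$ minus the expected total utility. It differs by at most $\rho c_{max}$ from the regret against the best policy that knows the laws. If MC $i$ is selected $T_i$ times and $B_\tau<Mc_{min}$ is the unused budget, then
$$Reg_B=\sum_i\Delta_i\,\mathbb ET_i+\rho\,\mathbb EB_\tau/M.\tag{1}$$
A policy is *consistent* if $Reg_B=o(B^\alpha)$ for every $\alpha>0$ and all $P_1,\dots,P_N$. Limits in $B$ are taken with everything else fixed.

MC $i$ is a *contender* if $\Delta_i>0$ and $\rho c_i<a+h(1)$. Its *break-even level* $q_i\in(v(P_i),1)$ solves $a+h(q_i)=\rho c_i$. Let $D$ be relative entropy, and let $\mathrm{kl}(x,y)$ be its value for Bernoulli laws. For $v(P)<q<1$ define
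$$K_F=K_F(P,q)=\inf\{D(P^F\|Q^F):v(Q)>q\}.$$
Data processing gives $K_{\rm tot}\le K_{\rm ind}$.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $\mu,\sigma^2$ | mean and variance of the true law $P$ |
| $m,s^2$ | mean and variance of an alternative $Q$ |
| $d$, $d_0$ | the gaps $q-v(P)$ and $q-\mu$ |
| $J$ | $Md^2/(\sigma^2+d)$ |
| $L$, $\ell$ | $\min\{Md,\sqrt M\}$ and $\sqrt{1+M\sigma^2}$ |
| $\delta_x$, $\log^+$ | point mass at $x$, and $\max\{0,\log\}$ |

For $0<\eta<1/2$, the pair $(P,q)$ is *$\eta$-interior* if $\mu,q\in[\eta,1-\eta]$. The letter $C$ denotes positive constants that depend only on $\eta$ and may change between occurrences. The same holds for the constants in $\asymp$. A law is *log-concave* if it has a log-concave density or is a point mass.

## IV. Algorithm Design

The algorithm keeps a confidence set of rating laws for each MC. It serves to show that our lower bounds are attained, and we make no claim about its running time.

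Fix a dense sequence $f_1,f_2,\dots$ of continuous functions on the observation space. After observations $o_1,\dots,o_n$ of MC $i$, let $\mathcal C_{i,n}$ be the set of laws $Q$ on $[0,1]$ such that
$$\sum_{t=1}^nf_k(o_t)-n\log\mathbb E_{Q^F}e^{f_k}\le\log(2^kB)\quad\text{for all }k\ge1.\tag{2}$$
This set is weakly compact, and $\theta$ is weakly continuous.

**Algorithm 1.** While some MC is affordable:

1. Give each MC $i$, selected $n$ times so far, the index $\max\{\theta(Q)/c_i:Q\in\mathcal C_{i,n}\}$. The index is $0$ if the set is empty.
2. Select an affordable MC with the largest index, pay for it, and record the observation.

## V. Theoretical Analysis

We first reduce the regret to $K_F$, then evaluate $K_F$, and finally compare the two kinds of feedback.

### A. Regret Analysis

**Lemma 1 (Standard facts).** Let $\nu,\nu'$ be laws on a compact metric space.

(a) $D(\nu\|\nu')\ge\mathbb E_\nu f-\log\mathbb E_{\nu'}e^f$ for every $\nu$-integrable $f$ that is bounded above. The supremum over continuous $f$ equals $D(\nu\|\nu')$.

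(b) $(\mathbb E_\nu f-\mathbb E_{\nu'}f)^2\le2D(\nu\|\nu')(\mathbb E_\nu f^2+\mathbb E_{\nu'}f^2)$ for bounded $f$.

(c) $2(x-y)^2\le\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$. Also, for $0\le k\le n$,
$$\mathbb P(\mathrm{Bin}(n,y)=k)\ge(8\max\{k,1\})^{-1/2}e^{-n\,\mathrm{kl}(k/n,y)} .$$

(d) A sum of $M$ i.i.d. $[0,1]$-valued variables of variance $s^2>0$ lies in a given interval of length $\ell\ge1$ with probability at most $7\ell/(s\sqrt M)$.

(e) Convolution preserves log-concavity. A log-concave density of variance $V$ is bounded by $V^{-1/2}$.

(f) Let $0<\mu<q<1$ and $\lambda_H=\log\frac{q(1-\mu)}{\mu(1-q)}$. Every law $Q$ on $[0,1]$ with mean at least $q$ satisfies
$$\mathbb E_Qe^{-\lambda_H(X-\mu)}\le e^{\lambda_H\mu}(1-q+qe^{-\lambda_H})=e^{-\mathrm{kl}(\mu,q)} .$$

*Proof.* Part (a) is the Donsker–Varadhan formula [18]. Part (b) follows from Cauchy–Schwarz and $\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\le D(\nu\|\nu')$. Part (c) consists of Pinsker's inequality, the $\chi^2$ bound and [19, Lemma 4.7.1]. Part (d) follows from the Berry–Esseen theorem [20, XVI.5], whose error is here at most $3/(s\sqrt M)$. For (e) see [21, Section 5], and for (f) see [16]. ∎

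**Lemma 2 (Effect of concavity).** Let $Q$ be a law on $[0,1]$.

(a) $m-s^2/M\le v(Q)\le m$. In particular, $d-1/(4M)\le d_0\le d$.

(b) If $Q'$ has mean $m'$ and stochastically dominates $Q$, then $v(Q')-v(Q)\ge(m'-m)/2$.

(c) $K_F(P,q)\le D(P^F\|Q^F)+1+M\log^+\frac{1-m}{1-q}$.

(d) Replacing $v(Q)>q$ by $v(Q)\ge q$ does not change $K_F$.

*Proof.* Jensen's inequality and Taylor's theorem give $0\le h(m)-h(v(Q))\le s^2/(2M)$. Since $h'\ge1/2$, (a) follows. A monotone coupling gives $h(v(Q'))-h(v(Q))\ge(m'-m)/2$. Since $h'\le1$, (b) follows.

Let $Q_\epsilon=(1-\epsilon)Q+\epsilon\delta_1$. Then $Q_\epsilon^F\ge(1-\epsilon)^MQ^F$, so passing to $Q_\epsilon$ adds at most $-M\log(1-\epsilon)$ to the divergence. The variance of a law on $[0,1]$ is at most one minus its mean, so (a) gives
$$1-v(Q_\epsilon)\le(1-\epsilon)(1-m)(1+1/M).$$
Thus $v(Q_\epsilon)>q$ whenever $1-\epsilon<\frac M{M+1}\min\{1,\frac{1-q}{1-m}\}$, which proves (c). If $v(Q)=q<1$, then $m<1$, and (b) gives $v(Q_\epsilon)>q$ for every $\epsilon>0$. This proves (d). ∎

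**Lemma 3 (Small gaps).** For every $P$ and $v(P)<q<1$, we have $K_{\rm tot}\ge\min\{1,J\}/400$.

*Proof.* Take $Q$ with $v(Q)>q$, and suppose $D:=D(P^{*M}\|Q^{*M})\le1/400$. Put $V=M\sigma^2$ and $A=\mathbb E_Q(S-M\mu)^2$.

A sum of independent centered variables bounded by $1$, with variance $V$, has fourth moment at most $3V^2+V$. Applying this under $Q$, together with $(x+y)^4\le8x^4+8y^4$, gives $\mathbb E_Q(S-M\mu)^4\le24A^2+8A$. If $A\ge2V$, then Lemma 1(b) with $f=(S-M\mu)^2$ yields
$$A^2/4\le2D(25A^2+9A)\le A^2/8+18DA .$$
Hence $A\le2V+144D$ in all cases.

Now take $f=M(h(S/M)-h(\mu))$. Then $|f|\le|S-M\mu|$ and $\mathbb E_Qf-\mathbb E_Pf\ge Md/2$. Lemma 1(b) gives
$$M^2d^2/4\le2D(V+A)\le6DV+288D^2 .$$
So $D\ge\min\{Md^2/\sigma^2,Md\}/48\ge J/48$. ∎

**Theorem 1.** Fix $F\in\{\mathrm{ind},\mathrm{tot}\}$. Every consistent policy satisfies $\liminf_{B\to\infty}\mathbb ET_i/\log B\ge1/K_F(P_i,q_i)$ for each contender $i$. Algorithm 1 is consistent, attains all these bounds, and has
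$$\lim_{B\to\infty}\frac{Reg_B}{\log B}=\sum_{i\text{ contender}}\frac{\Delta_i}{K_F(P_i,q_i)} .$$

*Proof.* The denominators are finite and positive by Lemmas 2(c) and 3.

*Lower bound.* Replace $P_i$ by a law $Q$ with $v(Q)>q_i$, so that $i$ becomes the unique best MC. Write $\mathbb E'$ for expectation in the new instance, and let $Z=Mc_iT_i/B\in[0,1]$. By (1) and consistency, both $\mathbb EZ$ and $1-\mathbb E'Z$ are $o(B^{\alpha-1})$ for every $\alpha>0$. The number of rounds is bounded, so the chain rule and data processing [15] give
$$\mathbb ET_i\cdot D(P_i^F\|Q^F)\ge\mathrm{kl}(\mathbb EZ,\mathbb E'Z)\ge(1-\mathbb EZ)\log\frac1{1-\mathbb E'Z}-\log2 .$$
The right side is at least $(1-o(1))\log B$. Now optimize over $Q$.

*Upper bound.* Generate an infinite observation sequence for each MC in advance. Let $I^*$ attain $\rho$. Under the true law, the exponential of the left side of (2) is a martingale with mean one. By Ville's maximal inequality and a union bound over $k$, with probability at least $1-1/B$ the index of $I^*$ is always at least $\rho$. The complementary event contributes $O(1)$ expected rounds. At most $c_{max}/c_{min}$ rounds occur after $I^*$ becomes unaffordable.

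Fix $i$ with $\Delta_i>0$. In all remaining rounds, MC $i$ can be selected after $n$ observations only if $\mathcal C_{i,n}$ meets the compact set $\mathcal A=\{Q:\theta(Q)\ge\rho c_i\}$. Let $K=\inf_{Q\in\mathcal A}D(P_i^F\|Q^F)$. For a contender, $K=K_F(P_i,q_i)$ by Lemma 2(d). Otherwise $\mathcal A\subseteq\{\delta_1\}$ and $P_i\notin\mathcal A$, so $K=\infty$.

Fix $0<\kappa<\kappa'<K$. By Lemma 1(a), the open sets
$$\{Q:\mathbb E_{P_i^F}f_k-\log\mathbb E_{Q^F}e^{f_k}>\kappa'\}$$
cover $\mathcal A$. By compactness, those with $k\le k_0$ suffice, for some $k_0$ independent of $B$. For $n\ge\log(2^{k_0}B)/\kappa$, the set $\mathcal C_{i,n}$ therefore misses $\mathcal A$ unless the empirical mean of some $f_k$ with $k\le k_0$ falls $\kappa'-\kappa$ below its expectation. These probabilities are summable in $n$ by Hoeffding's inequality. Hence $\mathbb ET_i\le\log B/\kappa+O(1)$. Let $\kappa\uparrow K$ and use (1). ∎

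### B. Regret Lower Bound and Its Tightness

By Theorem 1, an upper bound on $K_{\rm tot}$ is a lower bound on regret. We begin with individual feedback. For linear utility, the next lemma is the familiar Bernstein rate [2], [3].

**Lemma 4.** If $(P,q)$ is $\eta$-interior, then $K_{\rm ind}\asymp J$.

*Proof.* By Lemma 2(b), a law $Q$ that dominates $P$ and has mean at least $\mu+3d$ satisfies $v(Q)>q$. If $d\le\eta/6$, take $Q=(1-\epsilon)P+\epsilon\delta_1$ with $\epsilon=3d/\eta$, so that $D(P\|Q)\le2\epsilon$. If $d>\eta/6$, use Lemma 2(c) with $Q=P$. In both cases $K_{\rm ind}\le CMd$.

If $\sigma^2\ge6d$, we may also take $dQ=(1+t(x-\mu))\,dP$ with $t=3d/\sigma^2$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, this gives $D(P\|Q)\le9d^2/\sigma^2$. Together these bounds give $K_{\rm ind}\le CJ$.

Conversely, if $Md\le1$, then $J\le1$ and Lemma 3 applies. Otherwise $3d/4\le d_0\le d$. Take $f(x)=\lambda(q-x)-\lambda^2(q-x)^2$ with $\lambda=d_0/(2(\sigma^2+d_0))\le1/2$. If $v(Q)>q$, then $\mathbb E_Qe^f\le1+\lambda(q-m)\le1$. Hence $D(P\|Q)\ge\mathbb E_Pf\ge d_0^2/(4(\sigma^2+d_0))$. ∎

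The next lemma is the main construction. An alternative need only produce a rounded version of the true total. One exceptional user supplies the remainder, and a round has exactly one such user with constant probability.

**Lemma 5 (One user supplies the remainder).** Let $(P,q)$ be $\eta$-interior and $n=M-1$. Let $Y$ be a measurable function of $S$ with finitely many values and $0\le S-Y\le1$. Let $Q_1$ be a law on $[0,1]$ with mean at least $q-1/M$, and put $p(y)=Q_1^{*n}(\{y\})$. Then
$$K_{\rm tot}\le\mathbb E_P\log\frac1{p(Y)}-\log\gamma+C$$
holds with $\gamma=1$. It also holds with any $\gamma>0$ such that $P^{*M}$ has a density bounded by $1/\gamma$.

*Proof.* In the first case let $R$ be the law of $S-Y$ under $P$. In the second let $R$ be uniform on $[0,1]$. In both cases, every Borel set $A$ and every value $y$ satisfy
$$R(A-y)\ge\gamma\,\mathbb P_P(Y=y,\ S\in A).$$
Set $Q=(1-1/M)Q_1+R/M$. Expand $Q^{*M}$ and keep the $M$ terms with exactly one factor $R$. Since $(1-1/M)^n\ge1/e$,
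$$Q^{*M}(A)\ge e^{-1}\sum_yp(y)R(A-y)\ge e^{-1}\gamma\,\mathbb E_P[p(Y)\mathbb I\{S\in A\}].$$
Therefore $D(P^{*M}\|Q^{*M})\le1-\log\gamma-\mathbb E_P\log p(Y)$. The mean of $Q$ is at least $q-2/M$, so Lemma 2(c) adds at most $1+2/\eta$. ∎

**Theorem 2.** For every $M\ge2$ and every $\eta$-interior pair $(P,q)$,
$$M\,\mathrm{kl}(\mu,q)+\log^+\frac L\ell-C\ \le\ K_{\rm tot}\ \le\ M\,\mathrm{kl}(\mu,q)+\log^+L+C.\tag{3}$$
If $P$ is also log-concave, then
$$\left|K_{\rm tot}-M\,\mathrm{kl}(\mu,q)-\frac12\log^+\frac{\min\{M,M^2d^2\}}{1+M\sigma^2}\right|\le C.\tag{4}$$

*Proof.* The left inequality of (3) is proved in the Appendix. Here we show that
$$K_{\rm tot}\le M\,\mathrm{kl}(\mu,q)+\log^+(L/\gamma)+C\tag{5}$$
for each $\gamma$ allowed in Lemma 5. The choice $\gamma=1$ completes (3). For log-concave $P$, Lemma 1(e) allows $\gamma=\max\{1,\sigma\sqrt M\}\ge\ell/\sqrt2$, which gives (4).

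Let $n=M-1$, and let $M_0\ge10$ be a large constant depending on $\eta$.

*Case 1: $Md\ge\sqrt M$.* Here $L=\sqrt M$. Take $Q_1=\mathrm{Bernoulli}(q)$ and $Y=\min\{\lfloor S\rfloor,n\}$. The variables $Y-n\mu$ and $S-M\mu$ differ by at most $1$. Hence $|\mathbb EY-n\mu|\le1$ and $\mathbb E(Y-n\mu)^2\le M/2+2$. The identity
$$\mathrm{kl}(x,q)=\mathrm{kl}(\mu,q)+\mathrm{kl}(x,\mu)-\lambda_H(x-\mu)$$
and Lemma 1(c) give $n\,\mathbb E\,\mathrm{kl}(Y/n,q)\le M\,\mathrm{kl}(\mu,q)+C$. The binomial bound in Lemma 1(c) then gives
$$\mathbb E\log\frac1{p(Y)}\le M\,\mathrm{kl}(\mu,q)+\tfrac12\log M+C .$$
Lemma 5 yields (5).

*Case 2: $Md\le\ell$ or $M<M_0$.* We always have $J=(Md)^2/(M\sigma^2+Md)\le Md$. If $Md\ge1$, we also have $J\le(Md/\ell)^2$. So $Md\le\ell$ implies $J\le1$, and $M<M_0$ implies $J\le M_0$. By Lemma 4, $K_{\rm tot}\le K_{\rm ind}\le C$.

*Case 3: $\ell<Md<\sqrt M$ and $M\ge M_0$.* Here $L=Md>1$. We use an alternative whose total has standard deviation of order $L$.

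Let $r=\lceil L^2/8\rceil\le n/4$. Let $Q_0$ be the law of $q+\eta(\xi-\xi')$, where $\xi,\xi'$ are independent Bernoulli$(r/n)$ variables. It is supported in $[0,1]$ and has mean $q$. A sum of $n$ draws from $Q_0$ equals $nq+\eta W$, where $W$ is the difference of two independent $\mathrm{Bin}(n,r/n)$ variables.

By Lemma 1(c), the binomial probabilities satisfy $b(j)\ge(8j)^{-1/2}e^{-2(j-r)^2/r}$ for $1\le j\le n$. Let $k$ be an integer with $|k|\le n/2$. Sum $b(j)b(j+|k|)$ over the integers $j\in[r,r+\sqrt r]$, of which there are at least $\sqrt r$. This gives
$$\mathbb P(W=k)\ge\frac{e^{-4k^2/r}}{C\sqrt{2r+|k|}}\ge\frac{e^{-5k^2/r}}{C\sqrt r}.\tag{6}$$

Put $G=\lfloor(S-nq)/\eta\rfloor$, and let $Y$ be $nq+\eta G$ clipped to $[0,n]$. Then $0\le S-Y\le1$, and the set $\mathcal Y$ of possible values has at most $M/\eta+3$ elements. Define
$$Q_1=(1-1/M)Q_0+\tfrac1M\,\mathrm{Uniform}\{y/n:y\in\mathcal Y\}.$$
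Its mean is at least $q-1/M$. The second component ensures $p(y)\ge(M|\mathcal Y|)^{-n}$ for every $y\in\mathcal Y$. When $|G|\le n/2$ there is no clipping, and $p(Y)$ is at least $1/e$ times the bound (6) at $k=G$.

Since $M|d_0|\le L$ and $q+\eta\le1<L$, we have $\eta|G|\le|S-M\mu|+2L$. As $M\sigma^2<L^2$, it follows that $\mathbb EG^2\le Cr$. For large $M_0$, the event $|G|>n/2$ forces $|S-M\mu|>\eta M/4$, which has probability at most $2e^{-\eta^2M/8}$. Therefore
$$\mathbb E\log\frac1{p(Y)}\le\tfrac12\log r+C+\frac{5\,\mathbb EG^2}r+2e^{-\eta^2M/8}\,n\log(M|\mathcal Y|)\le\log L+C .$$
Lemma 5 yields (5). ∎

An additive constant is uninformative when $K_{\rm tot}$ is small. The next statement covers that range as well.

**Theorem 3.** Every $\eta$-interior pair satisfies $K_{\rm tot}\ge C^{-1}(Md^2+\log(1+J))$. If $P$ is also log-concave, then
$$K_{\rm tot}\asymp Md^2+\log(1+J)\asymp Md^2+\log(1+K_{\rm ind}).$$

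*Proof.* Let $\Psi=Md^2+\log(1+J)$. If $J\le1$, then $\Psi\asymp J$ because $Md^2\le2J$. Lemmas 3 and 4 give $K_{\rm tot}\asymp J$.

If $J>1$, then $w=Md/\ell>1$ by Case 2 above. From $\ell^2\le M\sigma^2+Md\le2Md\,\ell$ we get $w/2\le J\le w^2$. Moreover,
$$\log w-\tfrac12Md^2\le\log^+(L/\ell)\le\log w,\qquad \tfrac98Md^2\le M\,\mathrm{kl}(\mu,q)\le CMd^2 .$$
Thus $1+M\,\mathrm{kl}(\mu,q)+\log^+(L/\ell)\asymp\Psi$. Combine Theorem 2 with $K_{\rm tot}\ge1/400$. The last equivalence follows from Lemma 4. ∎

### C. The Price of Total Feedback

Define
$$\Pi_M(\mu)=\sup\left\{\frac{K_{\rm ind}(P,q)}{K_{\rm tot}(P,q)}:\ P\text{ has mean }\mu,\ v(P)<q<1\right\}.$$
By Theorem 1, this is the supremum of the ratio of the two optimal regret coefficients, over instances whose contenders have mean $\mu$. Indeed, that ratio is a weighted average of the ratios for individual contenders. Each pair $(P,q)$ arises from two MCs of equal cost with laws $P$ and $\delta_q$.

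**Theorem 4.** For each fixed $\mu\in(0,1)$, as $M\to\infty$,
$$\Pi_M(\mu)=(1+o(1))\sqrt{\frac{2\mu}{1-\mu}\cdot\frac M{\log M}} .$$

*Proof.* Apply Lemma 1(a) with $f(x)=\log\frac{1-x}{1-q}$, and Lemma 2(c) with $Q=P$. For $q>\mu$ they give
$$M\,\mathbb E_P\log\frac{1-X}{1-q}\le K_{\rm ind}\le1+M\log\frac{1-\mu}{1-q}.\tag{7}$$
Set $\eta=\min\{\mu,1-\mu\}/2$.

*Lower bound.* Let $P$ be uniform on an interval, with mean $\mu$ and variance $\sigma^2=M^{-1/2}$. Let $q=\mu+d_0$ with
$$d_0=\sqrt{\mu(1-\mu)\log M/(2M)} .$$
For large $M$ the pair is $\eta$-interior. Both $M\,\mathrm{kl}(\mu,q)$ and $\log(L/\ell)$ equal $(\frac14+o(1))\log M$, so (4) gives $K_{\rm tot}=(\frac12+o(1))\log M$.

Also $\mathbb E_P\log(1-X)=\log(1-\mu)-O(\sigma^2)$ and $\sigma^2=o(d_0)$. Hence (7) gives $K_{\rm ind}=(1+o(1))Md_0/(1-\mu)$. The quotient has the claimed value.

*Upper bound.* Suppose first that $q\ge(1+\mu)/2$. Parts (a) and (f) of Lemma 1 give $K_{\rm tot}\ge M\,\mathrm{kl}(\mu,q)$. By (7), the ratio is at most $(1+\log\frac{1-\mu}{1-q})/\mathrm{kl}(\mu,q)$. This is bounded on the stated range, since it is continuous and tends to $1/(1-\mu)$ as $q\uparrow1$.

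All other pairs are $\eta$-interior for large $M$. It suffices to consider sequences of pairs whose ratio is at least $\sqrt M/\log M$. Lemmas 3 and 4 and Theorem 3 give
$$\frac{K_{\rm ind}}{K_{\rm tot}}\le C\max\{1,Md\}\qquad\text{and}\qquad\frac{K_{\rm ind}}{K_{\rm tot}}\le\frac C{\sigma^2+d}.$$
Along such a sequence, $Md\ge\sqrt M/(C\log M)$ and $\sigma^2+d\le C\log M/\sqrt M$. It follows that $d_0\to0$, $Md_0\to\infty$, and $\log^+(L/\ell)\ge(\frac14-o(1))\log M$. By (3) and the AM–GM inequality,
$$K_{\rm tot}\ge(1-o(1))\left(\frac{Md_0^2}{2\mu(1-\mu)}+\frac{\log M}4\right)\ge(1-o(1))\,d_0\sqrt{\frac{M\log M}{2\mu(1-\mu)}} .$$
By (7), $K_{\rm ind}\le(1+o(1))Md_0/(1-\mu)$. Dividing completes the proof. ∎

## VI. Performance Evaluation

The comparisons in this section are analytical.

### A. Budgeted-UCB

The algorithm of [1] ranks MCs by an optimistic estimate of $\log(U_i)/c_i$, where $U_i$ is the mean QoE. This omits the term $\log M$ in the utility, which matters when costs differ.

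For example, let $M=5$, and let two MCs have constant unshifted ratings $1.2$ and $2$, with unit costs $1$ and $2$. While both are affordable, the first wins only if its confidence radius is at least $\sqrt2-1.2$. It is therefore selected $O(\log B)$ times. Yet it is the better MC, because $\log6>\frac12\log10$. The regret against the true optimum is linear.

With equal costs this issue disappears. For $Md\ge1$, the count in [1, Theorem 1] then has order $\log B/(Md^2)$. If a contender is $\eta$-interior and $Md^2\ge\log M$, then (3) gives $K_{\rm tot}\le CMd^2$. So no consistent policy based on totals improves that order, whatever the rating distribution.

### B. Noiseless Meta Computers

For $P=\delta_\mu$ and $\eta$-interior pairs, Lemma 4 and Theorem 3 give the following orders.

| Gap | $K_{\rm tot}$ | $K_{\rm ind}$ |
|---|---|---|
| $d\le1/M$ | $Md$ | $Md$ |
| $1/M\le d\le\sqrt{\log M/M}$ | $\log(1+Md)$ | $Md$ |
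| $d\ge\sqrt{\log M/M}$ | $Md^2$ | $Md$ |

In the middle range, the information in a total grows only logarithmically with the number of users.

### C. Nearly Perfect QoE

Theorem 4 fixes $\mu$. When $\mu$ may approach $1$, the whole benefit of having $M$ users can be lost.

**Proposition 1.** For every $M\ge2$, $\Pi_M(1-1/M)\ge M$. For linear utility, $\sup_{0<\mu<1}\Pi_M(\mu)=M$.

*Proof.* Let $P=\delta_{1-1/M}$, so that $S=M-1$. Lemma 2(c) with $Q=\mathrm{Bernoulli}(q)$ and (7) give
$$K_{\rm tot}\le1+\log\frac1{Mq^{M-1}(1-q)},\qquad K_{\rm ind}\ge M\log\frac1{M(1-q)} .$$
Letting $q\uparrow1$ proves the first claim.

For linear utility and any $P$, the dual formula of [3] states that
$$K_{\rm ind}/M=\max_{0\le\lambda\le1/(1-q)}\mathbb E_P\log(1-\lambda(X-q)).$$
Take the maximizing $\lambda$ and $f=\log(1-\lambda(S/M-q))$. Concavity gives $\mathbb E_Pf\ge K_{\rm ind}/M$, and $\mathbb E_Qe^f\le1$ whenever $m>q$. Lemma 1(a) gives $K_{\rm tot}\ge K_{\rm ind}/M$. ∎

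## VII. Conclusion

For means and break-even levels away from the endpoints, a round's total QoE carries the Bernoulli amount of information, plus at most $\frac12\log M+O(1)$. For log-concave ratings we determined the excess up to a constant. At a fixed mean, discarding individual ratings costs a worst-case factor of order $\sqrt{M/\log M}$ in the coefficient of $\log B$, with an explicit leading constant.

Two questions remain. For distributions that are not log-concave, the bounds in (3) may differ by as much as $\log\ell+O(1)$. Our regret statements also let $B\to\infty$ before $M$ grows, and it would be useful to have an efficient policy with matching finite-budget guarantees.

## Appendix

### Proof of the Left Inequality in Theorem 2

If $Md\le1$, then $|d_0|\le1/M$ and $L\le\ell$, so the left side of (3) is nonpositive for large $C$. Assume $Md>1$, so that $3d/4\le d_0\le d$.

Fix $Q$ with $v(Q)>q$. Its mean satisfies $m>q$. Define
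$$\Lambda(\lambda)=-\log\mathbb E_Qe^{-\lambda(X-\mu)},\qquad z=\max\{1,s\sqrt M\},\qquad w=L/z .$$

*Step 1: a localized test function.* Let $0\le\lambda\le2\log(1/\eta)$. This range contains $[0,1]$ and $\lambda_H$. Put
$$\psi(y)=\frac1{1+(y-M\mu)^2/\ell^2},\qquad f(y)=-\lambda(y-M\mu)+\log\psi(y).$$
Jensen's inequality gives $\mathbb E_Pf(S)\ge-\log2$. Let $d\tilde Q\propto e^{-\lambda x}dQ$. Then
$$\mathbb E_Qe^{f(S)}=e^{-M\Lambda(\lambda)}\,\mathbb E_{\tilde Q}\psi(S).$$
Since $d\tilde Q/dQ\ge\eta^2$, the variance of $\tilde Q$ is at least $\eta^2s^2$. Split the line into intervals of length $\ell$ starting from $M\mu$, and apply Lemma 1(d) to each. As $\sum_k(1+k^2)^{-1}$ converges, we get $\mathbb E_{\tilde Q}\psi(S)\le\min\{1,C\ell/(s\sqrt M)\}$. By Lemma 1(a),
$$D(P^{*M}\|Q^{*M})\ge M\Lambda(\lambda)+\log^+(z/\ell)-C .$$
Since $\log^+(L/\ell)\le\log^+w+\log^+(z/\ell)$, it remains to find $\lambda$ in the allowed range with
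$$M\Lambda(\lambda)\ge M\,\mathrm{kl}(\mu,q)+\log^+w-C.\tag{8}$$

*Step 2: the choice of $\lambda$.* There are three cases.

(i) Suppose $s^2>\eta/16$. Then $w\le1/s\le C$. Lemma 1(f) gives (8) with $\lambda=\lambda_H$.

(ii) Suppose $s^2\le\eta/16$ and $d_0\le\eta/8$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\Lambda(\lambda)\ge\lambda d_0-\lambda^2s^2$ on $[0,1]$. With $\lambda=\min\{1,d_0/(2s^2)\}$, read as $1$ if $s=0$, we obtain
$$\Lambda(\lambda)\ge\Gamma:=\min\left\{\frac{d_0}2,\frac{d_0^2}{4s^2}\right\}\ge\frac{4d_0^2}\eta\ge2\,\mathrm{kl}(\mu,q).$$
Also $Md_0\ge3L/4$, so $M\Gamma/2\ge C^{-1}\min\{w,w^2\}\ge\log^+w-C$. Adding the two lower bounds on $M\Gamma/2$ gives (8).

(iii) Suppose $s^2\le\eta/16$ and $d_0>\eta/8$. Take $\lambda=\lambda_H$, which is at least $4d_0>\eta/2$. Then $\beta:=\lambda^2e^{-\lambda}/2\ge C^{-1}$. Strong convexity on $[0,1]$ gives
$$e^{-\lambda x}\le1-x(1-e^{-\lambda})-\beta x(1-x).$$
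Consequently,
$$\mathbb E_Qe^{-\lambda X}\le1-m(1-e^{-\lambda})-\beta m(1-m)+\beta s^2 .$$
The right side is nonincreasing in $m\in[0,1]$ because $\beta\le1-e^{-\lambda}$. We may therefore replace $m$ by $q$. Since $q(1-q)-s^2\ge\eta/4$,
$$\mathbb E_Qe^{-\lambda X}\le(1-q+qe^{-\lambda})(1-\beta\eta/4).$$
By the identity in Lemma 1(f), $\Lambda(\lambda)\ge\mathrm{kl}(\mu,q)+\beta\eta/4$. Finally $w\le\sqrt M$, so $M\beta\eta/4\ge\log^+w-C$, and (8) follows.

All constants are independent of $Q$. Taking the infimum over $Q$ completes the proof. ∎
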